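\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\kopt}{\kappa_{\rm opt}}
\newcommand{\kerr}{\kappa_{\rm err}}
\newcommand{\bD}{\overline{D}}
\newcommand{\bS}{\overline{S}}
\newcommand{\bXi}{\overline{\Xi}}
\newcommand{\algname}{{\sf ADAGB2}}
\newcommand{\adagrad}{{\sf AdaGrad}}
\DeclareMathOperator*{\average}{average}

\title{Unbiased Gradients Suffice under a Directional Condition:\\
Sharp Complexity of Stochastic Second-Order AdaGrad\\ with Bounds or Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

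\begin{document}
\maketitle

\begin{abstract}
The \algname\ algorithm of Bellavia, Gratton, Morini and Toint is known to find an
$\epsilon$-approximate critical point of a nonconvex bound-constrained problem in $n$
variables, with probability $1-\delta$, in $\calO(n^2\log^2(n)\,\delta^{-2}\epsilon^{-2})$
iterations. This requires a directional condition on the gradient oracle, and a second
condition linking the sampled and true criticality measures. It is shown that the second
condition is unnecessary for unbiased oracles. In general, the attainable level of
criticality is bounded by the oracle's bias instead of its error. The bound is improved to
$\calO(n^2\delta^{-2}\epsilon^{-2})$, and to $\calO(n^2\delta^{-1}\epsilon^{-2})$ if the
objective is bounded below on the whole space. Both bounds are proved to be sharp for this
algorithm in $n$, $\delta$ and $\epsilon$ simultaneously. They hold under a weaker
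directional condition than before, and extend to products of closed convex sets, with the
number of factors replacing $n$.
\end{abstract}

{\small\textbf{Keywords:} AdaGrad, stochastic nonconvex optimization, convex constraints,
second-order models, complexity, lower bounds.}

\section{Introduction}

The \adagrad\ method \cite{DHS} adapts its steps without evaluating the objective function
and without knowing a Lipschitz constant. Bellavia, Gratton, Morini and Toint \cite{BGMT}
extended it to a stochastic trust-region method, \algname, which accepts bounds on the
variables and approximate Hessians. Let $G_k$ be the gradient at the iterate $x_k$, $g_k$
its random approximation, $s_k$ the step and $P_\calF$ the projection onto the feasible set.
The sampled and true criticality measures are the norms of
\[
d_k=P_\calF(x_k-g_k)-x_k \quad\mbox{and}\quad \Xi_k=P_\calF(x_k-G_k)-x_k .
\]
Theorem~3.4 of \cite{BGMT} states that the expected average of $\|d_0\|,\ldots,\|d_k\|$ is
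$\calO(n\log(n)/\sqrt{k+1})$ under the directional condition
\begin{equation}\label{old1}
\E_k\big[|(G_k-g_k)^Ts_k|\big]\le\kappa_{Gg}^2\,\E_k\big[\|s_k\|^2\big],
\end{equation}
where $\E_k$ is the expectation given the past. Theorem~4.2 of that paper transfers this
rate to $\|\Xi_k\|$ if $\E[\|\Xi_k\|]$ is assumed to be at most a multiple of $\E[\|d_k\|]$,
which is the case when
\begin{equation}\label{old2}
\E_k\big[\|g_k-G_k\|\big]\le\kerr\,\E_k\big[\|d_k\|\big].
\end{equation}
Three questions are left open by this theory.
\begin{itemize}
\item Is a second condition such as (\ref{old2}) needed if the oracle is unbiased? Without
it, the bound of \cite{BGMT} stalls at the level of the average error. An example in
\cite[Section~4.1]{BGMT} shows that $\E[\|d_k\|]/\E[\|\Xi_k\|]$ may tend to zero for an
unbiased oracle, which suggests that the fast rate may then be lost.
\item What is the correct dependence on the dimension and on the failure probability
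$\delta$? The factor $\delta^{-2}$ of \cite[Corollary~4.4]{BGMT} is too large to imply even
that the expected number of iterations is finite.
\item Can constraints more general than bounds be handled?
\end{itemize}
This paper answers the first two questions, and the third for convex constraints. The
results for bounds are compared with those of \cite{BGMT} in Table~\ref{tab}.

\begin{table}[htb]
\centering\small
\begin{tabular}{lllll}
Paper & Directional cond. & Other conditions & Iterations & Sharp\\
\hline
\cite{BGMT} & (\ref{old1}) & unbiased & no bound & \\
\cite{BGMT} & (\ref{old1}) & (\ref{old2}) & $\calO(n^2\log^2(n)\,\delta^{-2}\epsilon^{-2})$ & \\
Here & AS.5 & unbiased or (\ref{old2}) & $\calO(n^2\delta^{-2}\epsilon^{-2})$ & yes\\
Here & AS.5 & unbiased or (\ref{old2}); AS.6 & $\calO(n^2\delta^{-1}\epsilon^{-2})$ & yes\\
Here & AS.5, pathwise & unbiased or (\ref{old2}) & $\calO(n^2\log(e/\delta)\,\epsilon^{-2})$ & \\
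\hline
\end{tabular}
\caption{\label{tab}\small Iterations of \algname\ ensuring $\min_j\|\Xi_j\|\le\epsilon$ with
probability $1-\delta$, all other constants being fixed. AS.5 is weaker than (\ref{old1}).
AS.6 holds, for instance, for smooth objectives that are bounded below on $\R^n$.}
\end{table}

The problem we study is
\begin{equation}\label{problem}
\min_{x\in\calF}f(x),\qquad \calF=\calF_1\times\cdots\times\calF_m\subseteq\R^n,
\end{equation}
where each $\calF_i$ is closed and convex. Bounds correspond to $m=n$, and an arbitrary
closed convex set to $m=1$. We write $v_i$ for the $i$-th block of $v\in\R^n$, $\|\cdot\|$
for the Euclidean norm, and $\|v\|_\Sigma=\sum_{i=1}^m\|v_i\|$. Thus $\|v\|\le\|v\|_\Sigma$,
and $\|\cdot\|_\Sigma$ is the $\ell_1$ norm when $m=n$. The $\sigma$-algebra $\calT_k$
describes the history before $g_k$ is drawn, $\E_k[\cdot]=\E[\cdot\,|\,\calT_k]$, and
$\Ind(\cdot)$ is the indicator of an event. Each $g_k$ is supposed integrable, so that we may
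define its mean, its bias and the associated projected direction by
\[
\bar g_k=\E_k[g_k],\qquad b_k=\bar g_k-G_k,\qquad \bXi_k=P_\calF(x_k-\bar g_k)-x_k .
\]
The variance of $g_k$ may be infinite.

\subsection{Related works}

For unconstrained nonconvex problems, Ward, Wu and Bottou \cite{WWB} analyzed \adagrad\ with
a scalar weight. Wang et al.\ \cite{WZMC} treated the component-wise method under
component-wise affine variance. In the absence of additive noise, their Theorem~6 gives
$\calO(\delta^{-2}\epsilon^{-2})$ iterations. A polylogarithmic dependence on $1/\delta$ is
known for light-tailed or almost surely bounded noise \cite{HL,LNNEN}, and mean-square
convergence of the scalar variant is proved in \cite{JWW}. Jiang, Maladkar and Mokhtari
\cite{JMM} gave upper and lower bounds in the $\ell_1$ norm, and our use of this norm follows
theirs. Gratton and Toint \cite{GT1} cover block-wise adaptive methods under a cumulative
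bound on $\E[\|g_j-G_j\|^2]$. None of these results involves a projection.

In the constrained case, the classical bound on the projected gradient contains the variance
of the oracle \cite{GLZ}. So does the recent bound of Wang and Yurtsever \cite{WY} for an
adaptive proximal method whose weights, like those of \algname, accumulate criticality
measures. Arguments based on the Moreau envelope avoid this term for first-order steps, and
give complexity of order $\epsilon^{-4}$, up to logarithms \cite{AMC,DD}.

Trust-region versions of \adagrad\ for bounds are studied by Gratton, Jerad and Toint
\cite{GJT} and in \cite{BGMT}, which is the work closest to ours. Related algorithms have
since been proposed for multilevel problems \cite{GKT}, block-coordinate updates \cite{Ser}
and nonlinear constraints \cite{GT2}. We know of no earlier result giving the rate of
\cite{BGMT} for the true measure of a constrained problem from (\ref{old1}) and unbiasedness
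alone, nor of lower bounds in $\delta$ under (\ref{old1}).

\subsection{Summary of contributions}

\begin{enumerate}
\item We prove that the expected decrease of the linear model controls $\bXi_k$, even though
$\E_k[\|d_k\|]$ does not. The error term in \cite[Theorem~4.2]{BGMT} can therefore be
replaced by the bias, and disappears for unbiased oracles (Theorem~\ref{th:true}).
\item We remove the factor $\log n$ from the rate while strengthening the norm from $\ell_2$
to $\ell_1$ and weakening (\ref{old1}) (Theorem~\ref{th:first}).
\item Under a mild condition on $f$, we bound the expected sum of all squared criticality
measures. The expected number of iterates that are not $\epsilon$-critical is then
$\calO(m^2\epsilon^{-2})$ (Theorems~\ref{th:second} and \ref{th:complexity}).
\item We give matching lower bounds, using examples which satisfy all the assumptions of
\cite{BGMT} (Theorem~\ref{th:lower}).
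\item All upper bounds hold for problem (\ref{problem}), and depend on $m$ instead of $n$.
\end{enumerate}
The algorithm is recalled in Section~\ref{sec:algo} and analyzed in Section~\ref{sec:conv}.
Section~\ref{sec:true} contains the upper and lower complexity bounds for the true measure,
and Section~\ref{sec:concl} concludes.

\section{The algorithm}\label{sec:algo}

The following method is Algorithm~2.1 of \cite{BGMT}, with absolute values of components
replaced by norms of blocks.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 2.1: \algname\ in block form}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\calF$, $\varsigma,\tau\in(0,1]$ and
$\kappa_s\ge1$. Let $k=0$ and $w_{-1,i}=\sqrt\varsigma$ for $i=1,\ldots,m$.
\item[Step 1: First-order step.] Draw $g_k$, form $d_k=P_\calF(x_k-g_k)-x_k$ and let
\[
w_{k,i}=\sqrt{w_{k-1,i}^2+\|d_{k,i}\|^2},\qquad \Delta_{k,i}=\frac{\|d_{k,i}\|}{w_{k,i}}
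\qquad(i=1,\ldots,m),
\]
\[
\calB_k=\{x \mid \|x_i-x_{k,i}\|\le\Delta_{k,i}\mbox{ for all }i\},\qquad
s_k^L=P_{\calF\cap\calB_k}(x_k-g_k)-x_k .
\]
\item[Step 2: Second-order step.] Pick a symmetric matrix $B_k$ and define
$q_k(s)=g_k^Ts+\frac12s^TB_ks$. Let $s_k^Q=\gamma_ks_k^L$, where
\[
\gamma_k=\min\left[1,\frac{-g_k^Ts_k^L}{(s_k^L)^TB_ks_k^L}\right]
\]
if the denominator is positive, and $\gamma_k=1$ otherwise. Take any $s_k$ with
\begin{equation}\label{step}
x_k+s_k\in\calF,\qquad \|s_{k,i}\|\le\kappa_s\Delta_{k,i}\mbox{ for all }i,\qquad
q_k(s_k)\le\tau\,q_k(s_k^Q).
\end{equation}
\item[Step 3: Loop.] Let $x_{k+1}=x_k+s_k$, replace $k$ by $k+1$ and return to Step~1.
\end{description}}}
\end{center}

A few comments are in order.
\begin{enumerate}
\item For $m=n$ this is exactly the algorithm of \cite{BGMT}. For larger blocks, Step~1
requires projections onto $\calF_i$ and onto its intersection with a ball.
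\item Both $B_k$ and $s_k$ may be random and may depend on $g_k$. We only ask that they be
$\calT_{k+1}$-measurable.
\item Let $\Delta_k=(\Delta_{k,1},\ldots,\Delta_{k,m})$. Since $\Delta_{k,i}\le1$,
\begin{equation}\label{sbound}
\|s_k\|^2\le\kappa_s^2\|\Delta_k\|^2\le\kappa_s^2m .
\end{equation}
Hence $x_k$, $f(x_k)$ and $G_k$ are bounded random variables for each fixed $k$.
\end{enumerate}

\section{Convergence analysis}\label{sec:conv}

We make the following assumptions.

\medskip\noindent\textbf{AS.1:} \textit{The sets $\calF_i$ are nonempty, closed and convex,
and $f$ is continuously differentiable on an open set containing $\calF$.}

\medskip\noindent\textbf{AS.2:} \textit{The gradient of $f$ is Lipschitz continuous on
$\calF$, with constant $L>0$.}

\medskip\noindent\textbf{AS.3:} \textit{For some $\kappa_B\ge1$, $\|B_k\|\le\kappa_B$ at
every iteration.}

\medskip\noindent\textbf{AS.4:} \textit{For some $\flow\in\R$, $f\ge\flow$ on $\calF$.}

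\medskip\noindent\textbf{AS.5:} \textit{For some $\theta\in(0,1]$, some $\kappa_{Gg}\ge0$ and
all $k\ge0$,}
\[
\E_k[R_k]\le0,\quad\mbox{\textit{where}}\quad
R_k=(G_k-\theta g_k)^Ts_k-\kappa_{Gg}^2\|s_k\|^2 .
\]
We say that AS.5 holds \emph{pathwise} if $R_k\le0$ almost surely for all $k$. The algorithm
uses none of these constants.

Condition (\ref{old1}) implies AS.5 with $\theta=1$. The new condition is one-sided, and only
asks that the true linear decrease be a fraction $\theta$ of the predicted one, up to
second-order terms. Examples follow Lemma~\ref{lem:descent}. We set
\begin{equation}\label{consts}
a=\frac{\theta\tau}{4\kappa_B},\qquad
\kappa_*=\kappa_s^2\Big(\kappa_{Gg}^2+\frac{\kappa_B+L}{2}\Big),\qquad
\Pi(\kappa)=2m\kappa\log\Big(\frac{\kappa}{a\sqrt\varsigma}\Big).
\end{equation}
Note that $\kappa_*/a\ge2$, so that $\Pi(\kappa)\ge m\kappa$ for $\kappa\ge\kappa_*$.

The analysis is built on the decrease of the linear model. Define
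\[
D_{k,i}=-g_{k,i}^Ts_{k,i}^L,\qquad D_k=\sum_{i=1}^mD_{k,i},\qquad \bD_k=\E_k[D_k],
\]
\[
\omega_{k,i}=\max[1,w_{k-1,i}],\qquad W_k=\sum_{i=1}^m\omega_{k,i},\qquad
\mu_k=\max\big[\,\|\bXi_k\|_\Sigma,\ \E_k[\|d_k\|_\Sigma]\,\big].
\]
The quantities $\bD_k$, $\omega_{k,i}$, $W_k$ and $\mu_k$ are $\calT_k$-measurable, and
$W_0=m$.

In \cite{BGMT}, $D_{k,i}$ is bounded below by a multiple of $\|d_{k,i}\|^2/w_{k,i}$. This
discards the part of $g_k$ that is cut off by the projection, which is the part needed to
exploit unbiasedness. The second inequality of our first lemma retains it. It bounds
$D_{k,i}$ below by an \emph{affine} function of $g_{k,i}$, even though the trust region itself
depends on $g_k$.

\begin{lemma}\label{lem:geom}
Suppose that AS.1 holds. Then, for all $k$ and $i$,
\begin{equation}\label{geom1}
D_{k,i}\ge\|s_{k,i}^L\|^2\quad\mbox{and}\quad
D_{k,i}\ge\frac{-g_{k,i}^Td_{k,i}}{\omega_{k+1,i}}
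\ge\frac{\|d_{k,i}\|^2}{\omega_{k+1,i}}\ge\omega_{k+1,i}-\omega_{k,i}.
\end{equation}
Moreover, for every $v$ such that $x_{k,i}+v\in\calF_i$,
\begin{equation}\label{geom2}
-g_{k,i}^Tv\le(\omega_{k,i}+\|v\|)\,D_{k,i}+\tfrac14\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We drop the indices, and write $s=s^L_{k,i}$, $\omega_+=\omega_{k+1,i}$ and
$C=\calF_i-x_{k,i}$. The set $C$ is convex and contains $0$. Projections onto product sets
act block by block. Thus $d$ is the projection of $-g$ onto $C$, and $s$ is its projection
onto $C'=\{v\in C\mid\|v\|\le\Delta\}$. The optimality condition $(g+d)^T(v-d)\ge0$ reads
\begin{equation}\label{vi}
-g^Tv\le-g^Td+d^Tv-\|d\|^2\qquad(v\in C).
\end{equation}
Taking $v=0$ gives $-g^Td\ge\|d\|^2$, and the same argument on $C'$ gives $D\ge\|s\|^2$. Also
$\omega_+^2\le\omega^2+\|d\|^2$, whence
\begin{equation}\label{omega}
\omega_+-\omega\le\frac{\|d\|^2}{\omega_+}\quad\mbox{and}\quad\omega_+\le\omega+\|d\| .
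\end{equation}

Let $r=\|d\|/\omega_+=\min[\|d\|,\Delta]$. We claim that $\|s\|=r$. If $\|d\|\le\Delta$, then
$s=d$. If $\|d\|>\Delta$ and $\|s\|<\Delta$, then $s$ is a local, hence global, minimizer of
$\|\cdot+g\|^2$ on $C$. This gives $s=d$, a contradiction, and the claim follows. Any $v\in C$
with $\|v\|\le r$ lies in $C'$, so that $\|s+g\|^2\le\|v+g\|^2$. Expanding and using
$\|v\|\le\|s\|$, we obtain
\begin{equation}\label{maxdecr}
-g^Tv\le D\qquad\mbox{for all }v\in C\mbox{ with }\|v\|\le r .
\end{equation}
The choice $v=d/\omega_+$ completes the proof of (\ref{geom1}).

Now let $v\in C$ be arbitrary. If $\|v\|\le\|d\|$, then (\ref{omega}) gives
\[
\frac{\|v\|}{\omega+\|v\|}\le\frac{\|d\|}{\omega+\|d\|}\le r .
\]
Since $\omega\ge1$, the vector $v/(\omega+\|v\|)$ belongs to $C$, and (\ref{maxdecr}) yields
$-g^Tv\le(\omega+\|v\|)D$. If $\|v\|>\|d\|$, then $-g^Td\le\omega_+D\le(\omega+\|v\|)D$ by
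(\ref{geom1}) and (\ref{omega}). In this case (\ref{geom2}) follows from (\ref{vi}) and the
inequality $d^Tv-\|d\|^2\le\frac14\|v\|^2$.
\end{proof}

Conditional expectations can be taken in (\ref{geom2}) without any loss due to variance.

\begin{lemma}\label{lem:mean}
Suppose that AS.1 holds. Then, for all $k\ge0$,
\begin{equation}\label{mean1}
\frac{\mu_k^2}{W_k+\mu_k}\le\frac43\,\bD_k,\qquad W_k\le m+\sum_{j<k}D_j,
\end{equation}
and
\begin{equation}\label{mean2}
\mu_k^2\le3\Big(m+\sum_{j<k}D_j\Big)\bD_k+2\bD_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $W_k$ follows by summing (\ref{geom1}). The function $\phi(t)=t^2/(W_k+t)$ is
increasing and convex for $t\ge0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\phi(\|v\|_\Sigma)\le\sum_{i=1}^m\frac{\|v_i\|^2}{\omega_{k,i}+\|v_i\|}\qquad(v\in\R^n).
\end{equation}
Apply (\ref{geom2}) to the $\calT_k$-measurable vector $v=\bXi_{k,i}$ and take $\E_k$. As for
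$d_{k,i}$, the definition of $\bXi_{k,i}$ as a projection implies
$\|\bXi_{k,i}\|^2\le-\bar g_{k,i}^T\bXi_{k,i}$. Hence
\[
\tfrac34\|\bXi_{k,i}\|^2\le(\omega_{k,i}+\|\bXi_{k,i}\|)\,\E_k[D_{k,i}],
\]
and (\ref{cs}) gives $\phi(\|\bXi_k\|_\Sigma)\le\frac43\bD_k$. Next, (\ref{cs}),
(\ref{omega}) and (\ref{geom1}) give $\phi(\|d_k\|_\Sigma)\le D_k$, so that
$\phi(\E_k[\|d_k\|_\Sigma])\le\bD_k$ by Jensen's inequality. This proves (\ref{mean1}).
Finally $\frac43\mu_k\bD_k\le\frac12\mu_k^2+\frac89\bD_k^2$. Thus
$\mu_k^2\le\frac83W_k\bD_k+\frac{16}9\bD_k^2$, which implies (\ref{mean2}).
\end{proof}

The next lemma is the usual Cauchy-point argument \cite[Section~6.3]{CGT}, as used in
\cite[Lemma~3.1]{BGMT}, except that we keep $D_k$ in the result.

\begin{lemma}\label{lem:descent}
Suppose that AS.1--AS.3 hold. Then, for all $k\ge0$,
\begin{equation}\label{gs}
g_k^Ts_k\le-\frac{\tau}{2\kappa_B}D_k+\frac{\kappa_B}{2}\|s_k\|^2
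\end{equation}
and
\begin{equation}\label{descent}
f(x_{k+1})-f(x_k)\le-2aD_k+\kappa_*\|\Delta_k\|^2+R_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta=(s_k^L)^TB_ks_k^L$. By AS.3 and (\ref{geom1}), $\beta\le\kappa_BD_k$. If
$\gamma_k<1$, then $q_k(s_k^Q)=-D_k^2/(2\beta)\le-D_k/(2\kappa_B)$. If $\gamma_k=1$, then
$\beta\le D_k$ and $q_k(s_k^Q)\le-D_k/2\le-D_k/(2\kappa_B)$. Inequality (\ref{gs}) now
follows from (\ref{step}) and AS.3. By AS.2,
\[
f(x_{k+1})-f(x_k)\le G_k^Ts_k+\frac L2\|s_k\|^2
=\theta g_k^Ts_k+\Big(\kappa_{Gg}^2+\frac L2\Big)\|s_k\|^2+R_k .
\]
We conclude using (\ref{gs}), $\theta\le1$ and (\ref{sbound}).
\end{proof}

Unlike (\ref{old1}), AS.5 allows a fixed relative error near an active constraint. It holds
pathwise in both of the following cases.
\begin{itemize}
\item \emph{Random sampling of blocks.} Suppose that $g_{k,i}=\xi_{k,i}G_{k,i}$ for random
scalars $\xi_{k,i}\in[0,1/\theta]$, and that $s_k=s_k^Q$. Then $G_{k,i}^Ts_{k,i}\le0$ for all
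$i$, so that $R_k\le0$ with $\kappa_{Gg}=0$.
\item \emph{Fixed relative precision.} Suppose that $m=n$ and
$|g_{k,i}-G_{k,i}|\le\eta|g_{k,i}|$ with $\eta=\tau\sqrt\varsigma/(4\kappa_s\kappa_B)$. By
(\ref{geom1}), any step satisfying (\ref{step}) has
$(G_k-g_k)^Ts_k\le\eta\kappa_sD_k/\sqrt\varsigma$. Adding half of (\ref{gs}) gives $R_k\le0$
with $\theta=\frac12$ and $\kappa_{Gg}^2=\kappa_B/4$.
\end{itemize}
For instance, take $f(x)=x$ on $[0,\infty)$, $x_0=\frac12$, $g_k=1\pm\frac15$, $B_k=0$,
$s_k=s_k^L$ and $\varsigma=\tau=\kappa_s=\kappa_B=1$. This belongs to the second case. Both
(\ref{old1}) and (\ref{old2}) fail, since $s_k$ and $d_k$ are nonzero and tend to zero.

To control the second-order term in (\ref{descent}), we separate small and large weights, as
in the deterministic analysis of \cite{WWB}. Doing so block by block avoids a factor $\log m$.

\begin{lemma}\label{lem:budget}
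Suppose that AS.1 holds, let $\kappa\ge\kappa_*$ and define
$\pi_k=\kappa\sum_{i=1}^m\Delta_{k,i}^2\,\Ind(w_{k,i}\le\kappa/a)$. Then
\[
\kappa\|\Delta_k\|^2\le aD_k+\pi_k\quad(k\ge0)\qquad\mbox{and}\qquad
\sum_{k=0}^\infty\pi_k\le\Pi(\kappa).
\]
\end{lemma}

\begin{proof}
If $w_{k,i}>\kappa/a$, then $\omega_{k+1,i}=w_{k,i}$, and (\ref{geom1}) gives
$\kappa\Delta_{k,i}^2\le a\|d_{k,i}\|^2/w_{k,i}\le aD_{k,i}$. This proves the first
inequality. For each $i$, the indices $k$ with $w_{k,i}\le\kappa/a$ form an initial segment.
Since
\[
\Delta_{k,i}^2=1-\frac{w_{k-1,i}^2}{w_{k,i}^2}\le\log\frac{w_{k,i}^2}{w_{k-1,i}^2},
\]
the sum of $\Delta_{k,i}^2$ over this segment is at most $\log(\kappa^2/(a^2\varsigma))$.
\end{proof}

We can now prove the first of our two convergence theorems.

\begin{theorem}\label{th:first}
Suppose that AS.1--AS.5 hold. Then
\begin{equation}\label{first}
\E\left[\Big(\sum_{k=0}^\infty\mu_k^2\Big)^{1/2}\right]\le3\Lambda_1,
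\quad\mbox{where}\quad
\Lambda_1=\frac{f(x_0)-\flow+\Pi(\kappa_*)}{a}.
\end{equation}
In particular, for all $k\ge0$,
\begin{equation}\label{avg}
\average_{0\le j\le k}\E[\|d_j\|_\Sigma]\le\average_{0\le j\le k}\E[\mu_j]
\le\frac{3\Lambda_1}{\sqrt{k+1}} .
\end{equation}
\end{theorem}

\begin{proof}
Summing (\ref{descent}) and using AS.4 and Lemma~\ref{lem:budget} with $\kappa=\kappa_*$, we
obtain
\begin{equation}\label{sumD}
\sum_{j=0}^kD_j\le\Lambda_1+\frac1a\sum_{j=0}^kR_j .
\end{equation}
Let $S=\sum_{k\ge0}D_k$ and $\bS=\sum_{k\ge0}\bD_k$. By AS.5 and monotone convergence,
$\E[S]=\E[\bS]\le\Lambda_1$. By (\ref{mean2}), $\sum_k\mu_k^2\le\bS\,(3m+3S+2\bS)$. Since
$\Lambda_1\ge m\kappa_*/a\ge2m$, the Cauchy--Schwarz inequality gives
\[
\E\left[\Big(\sum_k\mu_k^2\Big)^{1/2}\right]\le\sqrt{\Lambda_1(3m+5\Lambda_1)}\le3\Lambda_1 .
\]
Finally, (\ref{avg}) follows from $\sum_{j\le k}\mu_j\le\sqrt{k+1}\,(\sum_j\mu_j^2)^{1/2}$.
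\end{proof}

For $m=n$ and $\theta=1$, our constant and that of \cite[Theorem~3.4]{BGMT} are
\begin{align*}
3\Lambda_1&=\frac{12\kappa_B}{\tau}\left\{f(x_0)-\flow
+2n\kappa_*\log\Big(\frac{4\kappa_*\kappa_B}{\tau\sqrt\varsigma}\Big)\right\},\\
\kappa_{\rm conv}&=\frac{4\kappa_B}{\tau\varsigma^2}\left\{1+f(x_0)-\flow
+2n\kappa_*\Big[\log\Big(\frac{8n\kappa_*\kappa_B}{\tau\varsigma^{5/2}}\Big)-1\Big]\right\}.
\end{align*}
Thus the factors $\varsigma^{-2}$ and $\log n$ have gone, although the norm is stronger. Note
also that AS.5 was only used in summed form. If it is replaced by
$\sum_{j\le k}\E[R_j]\le Q$ for a given $k$ and some $Q\ge0$, the same proof with sums stopped
at $k$ gives (\ref{avg}) with $\Lambda_1+Q/a$ in place of $\Lambda_1$. This covers the variant
in the appendix of \cite{BGMT}.

The square root in (\ref{first}) is the origin of the factor $\delta^{-2}$. It can be removed
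under one more assumption, which concerns the problem and not the oracle.

\medskip\noindent\textbf{AS.6:} \textit{For some $f_*\in\R$,
$\|\nabla f(x)\|^2\le2L\,(f(x)-f_*)$ for all $x\in\calF$.}

\medskip\noindent
Suppose that the gradient is $L$-Lipschitz on $\R^n$, as in \cite{BGMT}, and that $f\ge f_*$
on $\R^n$. Then AS.6 holds, because
$f_*\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. This covers nonnegative loss
functions and all unconstrained problems. AS.6 also holds if $\calF$ is bounded, with
$f_*=\flow-\max_\calF\|\nabla f\|^2/(2L)$.

\begin{theorem}\label{th:second}
Suppose that AS.1--AS.6 hold. Then
\begin{equation}\label{second}
\E\left[\sum_{k=0}^\infty\mu_k^2\right]\le3\Lambda_2^2,
\quad\mbox{where}\quad
\Lambda_2=\frac{f(x_0)-f_*+2\Pi(18\kappa_*)}{a}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi_k$ be given by Lemma~\ref{lem:budget} with $\kappa=18\kappa_*$, and write
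$\Pi=\Pi(18\kappa_*)$ and $h_k=f(x_{k+1})-f(x_k)$. Define the bounded $\calT_k$-measurable
variable
\[
V_k=f(x_k)-f_*+2\Pi-\sum_{j<k}\pi_j .
\]
Then $V_0=a\Lambda_2$, $V_{k+1}=V_k+h_k-\pi_k$ and $V_k\ge f(x_k)-f_*+\Pi+\pi_k$. We have
$\pi_k\le\Pi$. Since $L\kappa_s^2\le2\kappa_*$, we also have
$L\|s_k\|^2\le2m\kappa_*\le\Pi$. Together with AS.6, this gives
\begin{equation}\label{Vlow}
V_k\ge2\pi_k\quad\mbox{and}\quad V_k\ge\frac{\|G_k\|^2}{2L}+L\|s_k\|^2 .
\end{equation}
By AS.2, $|h_k|\le\|G_k\|\|s_k\|+\frac L2\|s_k\|^2$. Hence (\ref{Vlow}) implies
$|h_k|\le V_k$, and we obtain
\begin{equation}\label{jump}
V_{k+1}\le2V_k,\qquad
h_k^2\le\Big(2\|G_k\|^2+\frac{L^2}{2}\|s_k\|^2\Big)\|s_k\|^2
\le4LV_k\|s_k\|^2\le8\kappa_*V_k\|\Delta_k\|^2 .
\end{equation}

We first consider the decrease of $V_k$. By (\ref{descent}), AS.5 and Lemma~\ref{lem:budget},
$\E_k[V_{k+1}]\le V_k-a\bD_k$. Since all $V_j$ are nonnegative, summation from index $k$
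onwards gives
\begin{equation}\label{tail}
\bD_k\le\E_k\Big[\sum_{j\ge k}\bD_j\Big]\le\frac{V_k}{a}.
\end{equation}

We next consider the decrease of $V_k^2$. Using (\ref{Vlow}) and (\ref{jump}),
\[
V_{k+1}^2\le V_k^2+2V_k(h_k-\pi_k)+2h_k^2+2\pi_k^2
\le V_k^2+V_k\big(2h_k+16\kappa_*\|\Delta_k\|^2-\pi_k\big).
\]
Then (\ref{descent}), AS.5 and Lemma~\ref{lem:budget} give
\[
\E_k[V_{k+1}^2]\le V_k^2+V_k\,\E_k\big[-4aD_k+18\kappa_*\|\Delta_k\|^2-\pi_k\big]
\le V_k^2-3aV_k\bD_k .
\]
Therefore
\begin{equation}\label{energy}
\frac1a\sum_{k\ge0}\E[V_k\bD_k]\le\frac{V_0^2}{3a^2}=\frac{\Lambda_2^2}{3}.
\end{equation}

It remains to sum the terms of (\ref{mean2}). By (\ref{tail}) and (\ref{energy}),
\[
\sum_{k\ge0}\E[\bD_k]\le\Lambda_2\quad\mbox{and}\quad
\sum_{k\ge0}\E[\bD_k^2]\le\frac{\Lambda_2^2}{3}.
\]
For the double sum, whose terms are nonnegative, we exchange the order of summation as in the
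classical energy inequality for increasing processes. Since $D_j$ is
$\calT_{j+1}$-measurable, (\ref{tail}), (\ref{jump}) and (\ref{energy}) give
\[
\sum_{j\ge0}\E\Big[D_j\sum_{k>j}\bD_k\Big]
\le\frac1a\sum_{j\ge0}\E[D_jV_{j+1}]
\le\frac2a\sum_{j\ge0}\E[D_jV_j]
=\frac2a\sum_{j\ge0}\E[\bD_jV_j]\le\frac23\Lambda_2^2 .
\]
Thus $\E[\sum_k\mu_k^2]\le3m\Lambda_2+\frac83\Lambda_2^2$. The result follows because
$\Lambda_2\ge36m\kappa_*/a\ge72m$.
\end{proof}

\section{True first-order optimality and sharp complexity}\label{sec:true}

\subsection{Upper bounds}

In this subsection, $\|\cdot\|_\circ$ stands for either $\|\cdot\|$ or $\|\cdot\|_\Sigma$.
Since each $P_{\calF_i}$ is nonexpansive,
\begin{equation}\label{bias}
\|\Xi_k\|_\circ\le\|\bXi_k\|_\circ+\|b_k\|_\circ\le\mu_k+\|b_k\|_\circ .
\end{equation}

\begin{theorem}\label{th:true}
Suppose that AS.1--AS.5 hold. Then, for all $k\ge0$,
\[
\average_{0\le j\le k}\E[\|\Xi_j\|_\circ]\le\frac{3\Lambda_1}{\sqrt{k+1}}
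+\average_{0\le j\le k}\E[\|b_j\|_\circ].
\]
In particular, the last term vanishes if the oracle is unbiased.
\end{theorem}

\begin{proof}
Combine (\ref{bias}) and (\ref{avg}).
\end{proof}

Because $\|b_j\|\le\E_j[\|g_j-G_j\|]$, this theorem and (\ref{avg}) imply all four cases of
\cite[Theorem~4.2]{BGMT}, with $3\Lambda_1$ in place of $\kappa_{\rm conv}$. There is no
conflict with the example of \cite[Section~4.1]{BGMT}. That example prevents a comparison of
$\|\Xi_k\|$ with $\E_k[\|d_k\|]$, whereas we compare it with $\bD_k$.

Of the two conditions (\ref{old1}) and (\ref{old2}), the directional one is the one that
cannot be dropped. Indeed, let $f(x)=x$ on $[0,\infty)$, $x_0=1$, $B_k=0$ and $s_k=s_k^L$. Let
$g_k=(2-p_k)/p_k$ with probability $p_k=2^{-k-2}$, and $g_k=-1$ otherwise. This oracle is
unbiased and satisfies (\ref{old2}) with $\kerr=4$. Yet, with probability at least $\frac12$,
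all $g_k$ equal $-1$ and $|\Xi_k|=1$ for all $k$.

We now count iterations. Let
\[
N_\epsilon=\#\{k\ge0\mid\|\Xi_k\|_\circ>\epsilon\}\quad\mbox{and}\quad
T_\epsilon=\inf\{k\ge0\mid\|\Xi_k\|_\circ\le\epsilon\},
\]
so that $T_\epsilon\le N_\epsilon$.

\begin{theorem}\label{th:complexity}
Suppose that AS.1--AS.5 hold and that, for some $\kappa_b\ge0$,
\begin{equation}\label{biascond}
\|b_k\|_\circ\le\kappa_b\,\mu_k\qquad(k\ge0).
\end{equation}
This is true with $\kappa_b=0$ if the oracle is unbiased, and with $\kappa_b=\kerr$ and the
Euclidean norm if (\ref{old2}) holds. Let $\kopt=1+\kappa_b$, $\epsilon\in(0,1]$ and
$\delta\in(0,1)$. Then $\Xi_k\to0$ almost surely, and each of the following bounds holds with
probability at least $1-\delta$.
\begin{description}
\item[general:] $N_\epsilon\le9\kopt^2\Lambda_1^2\,\delta^{-2}\epsilon^{-2}$;
\item[under AS.6:] $N_\epsilon\le3\kopt^2\Lambda_2^2\,\delta^{-1}\epsilon^{-2}$;
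\item[under pathwise AS.5:] $N_\epsilon\le6\kopt^2\Lambda_1^2\log(e/\delta)\,\epsilon^{-2}$.
\end{description}
Under AS.6 we also have
\[
\epsilon^2\,\E[N_\epsilon]\le\E\Big[\sum_{k=0}^\infty\|\Xi_k\|_\circ^2\Big]
\le3\kopt^2\Lambda_2^2 .
\]
\end{theorem}

\begin{proof}
By (\ref{bias}) and (\ref{biascond}), $\|\Xi_k\|_\circ\le\kopt\mu_k$, and hence
\[
\epsilon^2N_\epsilon\le\sum_k\|\Xi_k\|_\circ^2\le\kopt^2\sum_k\mu_k^2 .
\]
The last sum is almost surely finite by Theorem~\ref{th:first}. All claims except the pathwise
one now follow from (\ref{first}), (\ref{second}) and Markov's inequality.

Suppose that AS.5 holds pathwise. Then (\ref{sumD}) gives $S=\sum_kD_k\le\Lambda_1$ almost
surely. Since $\Lambda_1\ge2m\ge2$, it follows from (\ref{mean1}) that $W_k+1\le2\Lambda_1$.
If $\|\Xi_k\|_\circ>\epsilon$, then $\mu_k>\epsilon/\kopt$. As $\epsilon/\kopt\le1$ and
$t^2/(W_k+t)$ increases with $t$, (\ref{mean1}) then gives
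$\bD_k\ge3\epsilon^2/(8\kopt^2\Lambda_1)$. Thus
\begin{equation}\label{count}
N_\epsilon\le\frac{8\kopt^2\Lambda_1}{3\epsilon^2}\,\bS,\quad\mbox{where}\quad
\bS=\sum_k\bD_k .
\end{equation}
Now $e^{-t}\le1-t/2$ on $[0,1]$, so that $\E_k[e^{-D_k/\Lambda_1}]\le e^{-\bD_k/(2\Lambda_1)}$.
The sequence $\exp\big(\sum_{j<k}(\frac12\bD_j-D_j)/\Lambda_1\big)$ is therefore a
supermartingale starting from $1$. Using $S\le\Lambda_1$ and monotone convergence, we get
$\E[e^{\bS/(2\Lambda_1)}]\le e$. By Markov's inequality, $\bS\le2\Lambda_1\log(e/\delta)$ with
probability at least $1-\delta$, and we conclude with (\ref{count}).
\end{proof}

Both $\Lambda_1$ and $\Lambda_2$ are $\calO(m)$ when the other constants are fixed, which
gives the entries of Table~\ref{tab}. For a single convex set ($m=1$), the bounds do not
involve the dimension.

\subsection{Lower bounds}

We finally show that the first two bounds of Theorem~\ref{th:complexity} cannot be improved in
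order. This remains true for the first hitting time, in the Euclidean norm, and when
unbiasedness, (\ref{old1}) and (\ref{old2}) are all assumed.

We fix $m=n$, $\varsigma=\kappa_s=1$, $\tau=\frac12$ and $B_k=0$. An \emph{instance} consists
of a bound-constrained problem, a starting point, an oracle and a choice of steps satisfying
(\ref{step}), such that
\begin{itemize}
\item $f$ is twice continuously differentiable with a $60$-Lipschitz gradient on $\R^n$,
$f\ge0$ on $\calF$ and $f(x_0)=\frac12$;
\item the oracle is unbiased, its distribution depends only on the current iterate, and
(\ref{old1}) and (\ref{old2}) hold with $\kappa_{Gg}^2=8$ and $\kerr=6$.
\end{itemize}

\begin{theorem}\label{th:lower}
Let $n\ge10$ and $\epsilon\in(0,\frac18]$, and define $T_\epsilon$ with the Euclidean norm.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$, there is an instance with $\calF=\R^n$ and $s_k=s_k^L$,
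which therefore satisfies AS.6 with $f_*=0$, such that
\[
\Prob\Big[T_\epsilon>\frac{n^2}{64\,\delta\,\epsilon^2}\Big]\ge\delta .
\]
\item[(ii)] For every $\delta\in(0,10^{-6}]$, there is an instance with a single finite bound
such that
\[
\Prob\Big[T_\epsilon>\frac{10^{-9}\,n^2}{\delta^2\epsilon^2}\Big]\ge\delta .
\]
\end{enumerate}
\end{theorem}

In both examples, an event of probability $\delta$ makes one weight of order $n/\delta$, after
which the algorithm must descend a slope of order $\epsilon$. The height of this slope is of
order $n$ in (i). In (ii), the same event moves a variable off a bound whose multiplier is of
order $n/\delta$. The decrease obtained while returning to the bound then pays for a climb of
that order in another variable.

\begin{proof}
\emph{A common construction.} Let $\psi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on
the left and by $1$ on the right. This function is twice continuously differentiable, with
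$0\le\psi'\le2$ and $|\psi''|\le6$ everywhere, and $\psi'>1$ on $[\frac14,\frac34]$. For
$H\ge1$, scalars $r$ and $v$, and a vector $z$ of any dimension, let
\[
\Phi_H(r,v,z)=\frac{r^2}{2}
+H\,\psi\Big(\frac{2\|z\|^2}{H}\Big)\,\psi\Big(\frac12-\frac{\epsilon v}{H}\Big)\ \ge0 .
\]
All derivatives of order one and two involving $z$ vanish if $\|z\|^2\ge H/2$. Hence
\[
\|\nabla^2_{zz}\Phi_H\|\le8+48,\qquad
\|\nabla^2_{zv}\Phi_H\|\le8\sqrt{H/2}\cdot\frac{2\epsilon}{H}\le2,\qquad
|\partial^2_{vv}\Phi_H|\le\frac{6\epsilon^2}{H}\le1,
\]
so that $\|\nabla^2\Phi_H\|\le60$. Moreover $\|\nabla_z\Phi_H\|\le8\|z\|$ and
$|\partial_v\Phi_H|\le2\epsilon$.

We index components by the name of their variable. Suppose that $|v_1|\le1$, that
$w_{0,v}\ge M$, and that $g_{k,v}=\partial_v\Phi_H$ at each iterate $k\ge1$. Then
$|s_{k,v}|\le2\epsilon/M$ for $k\ge1$. For $1\le k\le HM/(16\epsilon^2)$ we thus have
$|v_k|\le1+2\epsilon k/M\le H/(4\epsilon)$. Consequently
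\begin{equation}\label{slope}
|\partial_v\Phi_H(r_k,v_k,z)|>\epsilon\quad\mbox{if}\quad
\|z\|^2\ge\frac H2\quad\mbox{and}\quad1\le k\le\frac{HM}{16\epsilon^2}.
\end{equation}
Below, $A$ is an event of probability $\delta$, revealed at iteration $0$. The variables
$\xi_0,\xi_1,\ldots$ are independent uniform signs, independent of $A$, and $\mathbf 1$ is the
vector of ones in $\R^\ell$. In both parts $\ell\ge n/2$ and $M=\ell/\delta$.

\medskip
\emph{Proof of (i).} Let $\ell=n-2$, $H=\ell$, $f=\Phi_H(r,v,z)$ with $z\in\R^\ell$, and
$x_0=(1,0,0)$. Then $G_0=(1,0,0)$. The oracle is exact except at $x_0$, where it returns the
unbiased value
\[
g_0=\big(1,\ \xi_0M\,\Ind(A),\ \xi_0\mathbf 1\big).
\]
We get $z_1=-\xi_0\mathbf 1/\sqrt2$, so $\|z_1\|^2=H/2$ and $z_k=z_1$ for all $k\ge1$. In
particular the iterates never return to $x_0$, and (\ref{old1}) and (\ref{old2}) need only be
checked for $k=0$. The components of $s_0$ are at most $1$ in absolute value, and $d_0=-g_0$.
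Therefore
\[
\E\big[|(G_0-g_0)^Ts_0|\big]\le\delta M+\ell=2\ell\le4\,\E[\|s_0\|^2]
\quad\mbox{and}\quad\|g_0-G_0\|\le\|d_0\| .
\]
On $A$ we have $w_{0,v}\ge M$ and $|v_1|\le1$. As $\|\Xi_0\|=1$, (\ref{slope}) shows that
$T_\epsilon>\ell^2/(16\delta\epsilon^2)$ on $A$, which proves (i).

\medskip
\emph{Proof of (ii).} Let $\ell=n-5$, $c=10^{-3}$, $H=c^2M/2$ and $J=\lfloor M/2\rfloor$. Note
that $M\ge5\cdot10^6$ and $H\ge1$. The variables are five scalars $r,v,t,y,u$ and a vector
$z\in\R^\ell$. The only constraint is $y\ge0$, and
\[
f=\Phi_H(r,v,t)+My .
\]
At $x_0$, $r=1$ and all other variables are zero.

\emph{Iteration $0$.} The oracle returns $g_{0,r}=1$, $g_{0,v}=\xi_0M\,\Ind(A)$,
$g_{0,t}=g_{0,u}=0$, $g_{0,z}=\xi_0\mathbf 1$ and
\[
g_{0,y}=-M\ \mbox{ on }A,\qquad g_{0,y}=M\,\frac{1+\delta}{1-\delta}\ \mbox{ otherwise.}
\]
It is unbiased. We take $s_0=s_0^L$, so that $s_{0,y}=0$ outside $A$. We have
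$\|s_0\|^2\ge\ell/2$ and $\E[\|d_0\|]\ge\delta M=\ell$, while
\[
\E\big[|(G_0-g_0)^Ts_0|\big]\le3\delta M+\ell=4\ell
\quad\mbox{and}\quad
\E[\|g_0-G_0\|]\le\delta M+4\delta M+\sqrt\ell\le6\ell .
\]
Thus (\ref{old1}) and (\ref{old2}) hold for $k=0$. Outside $A$, we use $g_k=G_k$ and
$s_k=s_k^L$ for all $k\ge1$, and $y_k$ remains zero. From now on we work on $A$, where
$w_{0,v}=w_{0,y}=\sqrt{1+M^2}$, $|v_1|\le1$ and $y_1\in[1/\sqrt2,1]$.

\emph{Iterations $1\le k\le J$.} The oracle adds the same error $16c\sqrt k\,\xi_k$ to the $t$
and $u$ components of $G_k$, and is exact in the others. We choose
\[
s_{k,t}=-s_{k,u}=c\big(\sqrt{k+1}-\sqrt k\big)\le\frac{c}{2\sqrt k},
\]
and let $s_k$ agree with $s_k^L$ in the other components. The oracle is unbiased,
$(G_k-g_k)^Ts_k=0$ and $\|g_k-G_k\|=\sqrt2\,|d_{k,u}|$. Hence (\ref{old1}) and (\ref{old2})
hold. We must verify (\ref{step}), in which feasibility is clear.

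Since $t_k=c(\sqrt k-1)$, we have $|G_{k,t}|\le8c\sqrt k$, while $G_{k,u}=0$. For
$i\in\{t,u\}$, it follows that $8c\sqrt k\le|g_{k,i}|\le24c\sqrt k$. Summing squares gives
$32c^2k^2\le w_{k,i}^2\le1+576c^2k^2$, and so $5ck\le w_{k,i}\le2k$. Therefore
\[
\Delta_{k,i}\ge\frac{4c}{\sqrt k}\ge|s_{k,i}|\quad\mbox{and}\quad
D_{k,i}=\frac{g_{k,i}^2}{w_{k,i}}\le116c\qquad(i\in\{t,u\}).
\]
Thus the step lies in the trust region. For the bounded variable, $d_{k,y}=-y_k$ and
$y_{k+1}=y_k(1-1/w_{k,y})$, with $M^2\le w_{k,y}^2\le1+M^2+k\le2M^2$. Hence
\begin{equation}\label{ylow}
y_k\ge y_1\Big(1-\frac{k-1}{M}\Big)\ge\frac1{2\sqrt2}\quad\mbox{and}\quad
D_{k,y}=\frac{My_k}{w_{k,y}}\ge\frac14 .
\end{equation}
Finally, $g_{k,t}s_{k,t}+g_{k,u}s_{k,u}=G_{k,t}s_{k,t}\le4c^2$. Using
$D_k\ge D_{k,y}+D_{k,t}+D_{k,u}$, we deduce that
\[
g_k^Ts_k+\tfrac12D_k\le-\tfrac12D_k+D_{k,t}+D_{k,u}+4c^2
\le-\tfrac18+116c+4c^2<0 .
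\]
Since $B_k=0$ and $q_k(s_k^Q)=-D_k$, this is the last condition of (\ref{step}).

\emph{Iterations $k>J$.} We use $g_k=G_k$ and $s_k=s_k^L$. Since
$t_{J+1}\ge c(\sqrt{M/2}-1)\ge c\sqrt M/2$, we have $t_{J+1}^2\ge H/2$, and $t_k=t_{J+1}$ for
all $k>J$.

The distribution of $g_k$ is a function of $x_k$. Indeed, $z_k=0$ only for $k=0$, and the other
noisy iterations are those with $y_k>0$ and $t_k<t_{J+1}$, where $t_k$ determines $k$.

On $A$, we have $\|\Xi_0\|=1$. For $1\le k\le J$, (\ref{ylow}) gives
$\|\Xi_k\|\ge y_k>\epsilon$. For $J<k\le HM/(16\epsilon^2)$, (\ref{slope}) with $t_k$ in the
role of $z$ gives $\|\Xi_k\|>\epsilon$. Therefore, on $A$,
\[
T_\epsilon>\frac{HM}{16\epsilon^2}=\frac{c^2\ell^2}{32\,\delta^2\epsilon^2}
\ge\frac{10^{-9}\,n^2}{\delta^2\epsilon^2}. \qedhere
\]
\end{proof}

In the second example, AS.6 can only hold with $f(x_0)-f_*\ge M^2/(2L)$, which grows as
$\delta$ decreases. No bound of order $\delta^{-1}$ can therefore depend only on the constants
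in AS.1--AS.5 and (\ref{biascond}).

\section{Conclusions and perspectives}\label{sec:concl}

Under a one-sided directional condition, \algname\ drives the true criticality measure to zero
at the rate $\calO(1/\sqrt{k+1})$ for every unbiased oracle. For other oracles, it does so up to
the average bias. For bounds and unbiased oracles, its worst-case complexity is of exact order
$n^2\delta^{-2}\epsilon^{-2}$ in general, and of exact order $n^2\delta^{-1}\epsilon^{-2}$ under
AS.6. The upper bounds remain valid on products of $m$ closed convex sets, with $m$ in place of
$n$.

Our lower bounds concern this algorithm only, and our upper bounds do not cover oracles that are
merely assumed to have bounded variance. The second example also relies on the freedom allowed
by (\ref{step}). We do not know whether the order $\delta^{-2}$ can occur for unbiased oracles
when $s_k$ is always the Cauchy step. Extensions to nonconvex constraints and to
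$(L_0,L_1)$-smooth objectives also remain to be studied.

\end{document}
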